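# Self-excitation and Lifetime of Two-point Random Gradient-free Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization rests on the principle that a stable plant remains stable under a sufficiently slow optimizer. We show that this principle fails for the two-point random gradient-free controller of Mehrnoosh and Bianchin. On a generic stable linear plant with a quadratic cost, the input diverges doubly exponentially with probability one, for every stepsize $\eta$, every smoothing parameter $\delta$, and every initial condition. We then determine how long the loop operates before it fails. For small $\eta$ and $\eta/\delta$, and under nondegeneracy conditions, the logarithm of its lifetime is of order $(\delta/\eta)^2\log(1+\eta/\delta^2)$. When $\eta/\delta$ is fixed, the time spent near the operating point is only a power of $1/\delta$, and we identify the exponent exactly. Saturating the measured cost difference restores stability for every tuning.

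## I. Introduction

Feedback optimization (FO) steers a plant to its best steady state by running an optimization algorithm in closed loop. Stability is usually obtained from timescale separation, that is, by making the controller gain small [2]. Mehrnoosh and Bianchin [1] recently proposed a model-free controller that reads the cost, adds a Gaussian probe to the input, reads the cost again, and moves in proportion to the difference. Their guarantee assumes that the output stays within a fixed distance of its steady-state value, which they motivate by the slowness of the controller.

This treats the transient as an external error. In closed loop, however, the controller creates the transient itself. Each update leaves the plant in motion, the next pair of readings mistakes that motion for a response to the probe, and the error is divided by the probe size. We ask whether any tuning keeps this loop bounded and, if none does, how long it lasts. We answer both questions for linear plants with quadratic costs.

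*Related works.* The one-point residual method [4] and its FO version [3] have second-moment guarantees for globally Lipschitz costs when $\eta/\delta$ is small. The direct-search controller of [5] treats transients as oracle errors. For static problems, two-point methods were analyzed in [6], and their mean-square stability on quadratics in [7]. Single-measurement schemes can lack global stability even without a plant, and state-dependent probing is a known remedy [8], [9]. We know of no almost sure divergence result or lifetime estimate for two-point FO.

Several of our ideas have precedents elsewhere. Unbounded noise can destabilize polynomial recursions, as is known for time series [10] and Euler schemes [11]. Random linear recursions have power-law tails and passage times [12], [13], and this has been used to study stochastic gradient descent [15]. Moment Lyapunov exponents were applied to nonlinear flows in [14]. Our use of leading coefficients follows the computation of the capacity of a Julia set [16], and the exponential drift argument for saturation is that of [17].

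*Contributions.* First, we prove almost sure divergence for every tuning, however fast the plant. The result also covers the residual controller with Gaussian probes. Second, we bound the lifetime from above and below. The bounds match up to a constant in the exponent, uniformly in the tuning and the disturbance. Third, we find the exact exponent of the residence time when $\eta$ and $\delta$ are proportional. Finally, we show that a saturation removes the instability.

*Organization.* Section II states the problem, and Section III gives the results. Section IV contains the proofs, Section V an example, and Section VI the conclusions. The Appendix collects facts on polynomials.

## II. Problem formulation

We consider the plant
$$x_{t+1}=Ax_t+Bu_t+d_x,\qquad y_t=Cx_t+d_y, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$, $y_t\in\mathbb R^q$, constant disturbances $d_x,d_y$, and Schur stable $A$. The steady state and output are $x_{\rm ss}(u)$ and $h(u)$, and $X=(I-A)^{-1}B$. The cost $\Phi(u,y)$ is a polynomial of degree two with quadratic part $Q(u,y)$. Define
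$$Q_0(v)=Q(v,CBv),\qquad Q_1(v)=Q(v,CBv+CABv)-Q_0(v).$$

**Assumption 1 (*Visibility of the plant memory*).** Neither $Q_0$ nor $Q_1$ is identically zero. □

The form $Q_1$ measures how the cost changes between the first and second samples after an input step. For the cost $u^\top R_1u+R_2^\top u+\|y\|^2$ simulated in [1], Assumption 1 holds for almost every $(A,B,C)$. It holds in particular for the linear part of the plant used there, whose matrices have positive entries.

Next, let
$$\lambda(u)=\nabla_y\Phi(u,h(u)),\qquad g(u)=\nabla_u\Phi(u,h(u))+(CB)^\top\lambda(u).$$
The affine map $g$ is the mean of the two-point gradient estimate when the plant starts at rest. Let $J$ be its Jacobian.

**Assumption 2 (*Stability of the averaged controller*).** The matrix $-J$ is Hurwitz. □

This holds when $Q_0$ is positive definite and $A$ is small enough. We call the zero $\bar u$ of $g$ the operating point. It is the point predicted by averaging, and it approximates the optimizer when $A$ is small. We set $\sigma=\|\lambda(\bar u)\|$.

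**Assumption 3 (*Rank conditions*).** The matrices $CAB$ and $C(A^2-A)B$ have full row rank. □

Assumption 3 is generic when $q\le\min\{n,p\}$.

**Problem 1.** Determine whether some tuning of the controller of [1] keeps (1) bounded. If none does, determine how the time to leave a neighborhood of the operating point depends on the tuning. □

## III. Self-excitation of the Two-point Controller

Algorithm 1 recalls the controller. Throughout, $\kappa=\eta/\delta$.

> **Algorithm 1** (two-point controller [1]). Given $\eta,\delta>0$, repeat for $k=0,1,\dots$
> 1. Apply $u_{2k}$ and read $\Phi(u_{2k},y_{2k+1})$.
> 2. Draw an independent $v_k\sim\mathcal N(0,I_p)$, apply $u_{2k+1}=u_{2k}+\delta v_k$, and read $\Phi(u_{2k+1},y_{2k+2})$.
> 3. Let $s_k$ be the second reading minus the first.
> 4. Set $\Delta_k=\kappa s_kv_k$ and $u_{2k+2}=u_{2k}-\Delta_k$.

Let $\xi_k=x_{2k}-x_{\rm ss}(u_{2k})$ be the transient. We drop the iteration index and mark the next iteration by $+$. The two outputs are $h(u)+CA\xi$ and $h(u)+CA^2\xi+\delta CBv$, so the closed loop is
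$$u^+=u-\Delta,\qquad \xi^+=A^2\xi+\delta Bv+X\Delta,\qquad \Delta=\kappa sv, \tag{2}$$
$$s=\psi+\delta v^\top\big(g(u)+J_1\xi\big)+\delta^2Q_0(v), \tag{3}$$
$$\psi=\lambda(u)^\top C(A^2-A)\xi+Q(0,CA^2\xi)-Q(0,CA\xi). \tag{4}$$
Here the matrix $J_1$ depends only on $(A,B,C,Q)$. The term $\psi$ is the change in cost that would have occurred with no probe.

**Theorem 3.1.** Suppose that Assumption 1 holds. For all $\eta,\delta>0$ and every initial condition, almost surely
$$\lim_{k\to\infty}2^{-k}\log\|u_{2k}\|\ \text{ exists and lies in }(0,\infty).$$
If $Q_0\not\equiv0$, the same is true of $2^{-t}\log\|\hat u_t\|$ for the residual controller [3] with Gaussian probes,
$$u_t=\hat u_t+\delta v_t,\qquad \hat u_{t+1}=\hat u_t-\kappa v_t\big(\Phi(u_t,y_{t+1})-\Phi(u_{t-1},y_t)\big).$$
□

If $A=0$, then $\psi=0$. Under Assumption 2, Algorithm 1 is then bounded in mean square for small $\eta$ (Lemma 4.2). Thus an arbitrarily small amount of plant memory turns a stable loop into one that diverges almost surely.

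**Remark 1.** Theorem 3.1 does not contradict [1], which assumes a globally Lipschitz cost and a uniform bound on $\|y_{t+1}-h(u_t)\|$. It shows that, for quadratic costs, no stepsize provides such a bound. Indeed, the bound would give $\|u^+\|=\mathcal O((1+\|u\|)(1+\|v\|)^3)$, and hence at most exponential growth. □

Divergence can take a long time to appear. To measure this time, let
$$\tilde u_k=u_{2k}-\bar u,\qquad Z_k=(\tilde u_k,\xi_k),\qquad T_R=\min\{k:\|Z_k\|>R\},$$
and define
$$\theta=\frac{\sigma^2\eta}{\delta^2},\qquad \varepsilon=\eta(1+\theta),\qquad \ell^2=\sigma^2+\frac{\delta^2}{\eta},\qquad \mathcal E=\frac{\log(2+\theta)}{\varepsilon}.$$

**Theorem 3.2.** Suppose that Assumptions 1–3 hold. There are $c,\bar c>0$, depending only on $(A,B,C,Q)$, with the following property. If $\varepsilon\le c$, $R\ge\bar c\ell$ and $\|Z_0\|\le\ell$, then for all $N$,
$$\Pr(T_R\le N)\le e^{-c/\varepsilon}+Ne^{-c\mathcal E},\qquad E[T_R]\le e^{\bar c\mathcal E}\big(\log(R/\ell)\big)^{\bar c}. \tag{5}$$
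The second bound holds for every $Z_0$. □

Hence $\log T_R=\Theta(\mathcal E)$ with probability tending to one as $\varepsilon\to0$, for any $R$ between $\bar c\ell$ and $\ell\exp(e^{\mathcal E})$. There are two regimes:

- If $\delta\gtrsim\sigma\sqrt\eta$, the lifetime is $e^{\Theta(1/\eta)}$.
- If $\sigma\eta\ll\delta\ll\sigma\sqrt\eta$, it is $(\sigma^2\eta/\delta^2)^{\Theta(\delta^2/(\sigma\eta)^2)}$.

In particular, reducing $\delta$ well below $\sigma\sqrt\eta$ shortens the life of the loop.

The comparison simulated in [1] uses small parameters with $\eta/\delta=8$. To describe this regime, fix $\kappa$ and put
$$b^\top=\lambda(\bar u)^\top C(A^2-A),\qquad M_k=A^2+\kappa Xv_kb^\top,\qquad \Psi_j=M_{j-1}\cdots M_0,$$
$$\chi=\lim_j\tfrac1jE\log\|\Psi_j\|,\qquad \Lambda(r)=\lim_j\tfrac1j\log E\|\Psi_j\|^r,\qquad \alpha=\inf\{r>0:\Lambda(r)>0\}.$$
The limits exist by subadditivity.

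**Theorem 3.3.** Suppose that Assumptions 2–3 hold, $(A^2,B)$ is controllable, $(b^\top,A^2)$ is observable, and $\chi\ne0$. Let $Z_0=0$, $\eta=\kappa\delta$ and $R=1/\log(1/\delta)$. Then, as $\delta\to0$,
$$\frac{\log T_R}{\log(1/\delta)}\to\alpha\quad\text{in probability.}$$
Moreover, $0<\alpha<\infty$ if $\chi<0$, and $\alpha=0$ if $\chi>0$. □

The averaged controller has a time constant of order $1/\eta$. When $\alpha<1$, the loop therefore leaves this neighborhood within a vanishing fraction of one time constant.

**Remark 2.** Theorem 3.3 is local. With probability tending to one, all readings before $T_R$ are taken within $o(1)$ of $(\bar u,h(\bar u))$. The theorem thus holds for any cost that agrees with $\Phi$ near this point, including globally Lipschitz costs. □

**Remark 3.** The sequence $E(b^\top\Psi_j\xi)^2$ obeys a renewal equation with kernel $\kappa^2\|b^\top A^{2i}X\|^2$. Hence the mean-square stability condition $\Lambda(2)<0$, which gives $\alpha>2$, is equivalent to
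$$\frac{\eta^2}{\delta^2}\sum_{i\ge0}\big\|\lambda(\bar u)^\top CA^{2i+1}B\big\|^2<1 .$$
Only the odd Markov parameters appear, because updates occur at every second sample. □

The last result gives a remedy that needs no model.

**Theorem 3.4.** Suppose that Assumption 2 holds, and replace $s_k$ in line 4 of Algorithm 1 by its projection onto $[-\bar s,\bar s]$. For all $\eta,\delta,\bar s>0$, there are $\beta,\bar c>0$ such that $\limsup_kE\,e^{\beta\|Z_k\|}\le\bar c$ for every initial condition. □

## IV. Divergence and Lifetime Analysis

We write $Dv=(-v,Xv)$, $\lambda=\lambda(u)$ and $w=\delta^2/\eta$. Thus
$$\kappa\sqrt w=\sqrt\eta,\qquad \kappa\ell=\sqrt\varepsilon,\qquad \ell^2=w(1+\theta).$$
In Sections IV-A and IV-C, the constants $c,\bar c$ and those implied by $\lesssim$ and $\mathcal O$ depend only on $(A,B,C,Q)$. Elsewhere they may depend on all fixed data.

The quadratic part of $\psi$ is $Q(u,CXu+CA^2\xi)-Q(u,CXu+CA\xi)$, which equals $Q_1(v)$ at $(u,\xi)=Dv$. Also, $C(A^2-A)X=-CAB$. With $\xi'=A^2\xi+\delta Bv$, equation (4) therefore gives
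$$|\psi|\lesssim(\|\lambda\|+\|\xi\|)\|\xi\|, \tag{6}$$
$$\psi^+=Q_1(\Delta)-\lambda^\top CAB\Delta+\mathcal O\big(\|\xi'\|(\|\lambda\|+\|\xi'\|+\|\Delta\|)\big). \tag{7}$$

### A. Instrumental results

We first describe how large probes amplify an update, under Assumptions 1 and 3. At a given state, the first two terms of (7) sum to $\kappa s(v)f(v)$, where
$$f(v)=\kappa s(v)Q_1(v)-\lambda^\top CABv .$$
The two terms of $f$ have no homogeneous degree in common. In the notation of Lemma A.2, it follows that $[f]_\tau\gtrsim\tau\|\lambda\|+\kappa\tau^2[s]_\tau$. Also, $[s]_\tau\ge|s(0)|=|\psi|$.

For $\tau\ge1$, a *$\tau$-kick* is the event of Lemma A.2(ii) for the polynomials $s$, $f$ and $\|v\|^2$. It has conditional probability at least $e^{-\bar c\tau^2}$. On this event, for a constant $c_1>0$,
$$\|v\|\le\tau,\qquad \|\Delta\|\ge c_1\kappa\tau|\psi|,\qquad |\kappa sf|\gtrsim\|\Delta\|(\|\lambda\|+\|\Delta\|). \tag{8}$$
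Given a constant $K$, call a state *$\tau$-primed* if
$$\kappa\tau|\psi|\ge K(\|\xi\|+\delta\tau)\quad\text{and}\quad \kappa\tau\big(\|\lambda\|+c_1\kappa\tau|\psi|\big)\ge K^2. \tag{9}$$

**Lemma 4.1.** The following holds for a sufficiently large constant $K\ge\max\{4,1/c_1\}$. Suppose that a $\tau$-kick at a $\tau$-primed state produces the update $\Delta$, and set $m=\|\lambda\|+\|\Delta\|$. Then $\|\Delta\|\ge\delta\tau$ and $\kappa\tau m\ge K^2$.

Moreover, let $\tau'\in[1,\tau]$ satisfy $\kappa\tau'm\ge K^2$. Then the next state is $\tau'$-primed, and a $\tau'$-kick there gives
$$\|\Delta^+\|\ge K^{-1/2}\kappa\tau'm\|\Delta\|.$$
□

*Proof.* Implied constants in this proof are independent of $K$. By (8) and (9), $\|\Delta\|\ge c_1K(\|\xi\|+\delta\tau)$ and $\kappa\tau m\ge K^2$. The error in (7) is thus $\mathcal O(m\|\Delta\|/K)$. For large $K$,
$$\kappa\tau'|\psi^+|\gtrsim\kappa\tau'm\|\Delta\|\ge K^2\|\Delta\|.$$
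Since $\|\xi^+\|+\delta\tau'\lesssim\|\Delta\|$, the first condition in (9) follows. Since $\|\lambda^+-\lambda\|\lesssim\|\Delta\|$, we also have $\|\lambda^+\|+c_1\kappa\tau'|\psi^+|\ge m$, which gives the second. Finally, (8) gives $\|\Delta^+\|\gtrsim\kappa\tau'm\|\Delta\|$, with an implied constant exceeding $K^{-1/2}$ for large $K$. ∎

We next show that the loop contracts when $\psi$ is small. Let $P,\Pi\succ0$ solve
$$PJ+J^\top P=I,\qquad \Pi-(A^2)^\top\Pi A^2=I.$$
Set $\|Z\|_*^2=\tilde u^\top P\tilde u+\xi^\top\Pi\xi$ and $W=\|Z\|_*^2+w$.

**Lemma 4.2.** Suppose that Assumption 2 holds, and fix $K\ge1$. There are $c_0\in(0,1)$ and $K_0\ge1$ such that, whenever
$$r\ge1,\qquad r\eta\le c_0,\qquad r\kappa^2\psi^2\le c_0\|\xi\|^2+4K^2\delta^2, \tag{10}$$
we have
$$E_v[(W^+)^r]\le\begin{cases}e^{-c_0r\eta}\,W^r,&W\ge K_0w,\\ (2K_0w)^r,&W<K_0w.\end{cases}$$
□

*Proof.* Implied constants may depend on $K$, but not on $c_0$. Split $Z^+=Z^\circ+n_1+n_2+n_3$ by degree in $v$:
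$$Z^\circ=(\tilde u,A^2\xi),\qquad n_1=(0,\delta Bv)+\kappa\psi Dv,$$
$$n_2=\eta\,v^\top(J\tilde u+J_1\xi)\,Dv,\qquad n_3=\eta\delta Q_0(v)Dv.$$
With $z=\eta\|v\|^2$, we have $\|n_2\|\lesssim\sqrt W z$ and $\|n_3\|\lesssim\sqrt Wz^{3/2}$. Also, $\|Z^\circ\|_*^2=\|Z\|_*^2-\|\xi\|^2$. Therefore $W^+/W\le1+Y+\bar c(z^{3/2}+z^3)$, where
$$Y=\frac{-\|\xi\|^2+2\langle Z^\circ,n_1\rangle_*+2\|n_1\|_*^2+2\langle Z^\circ,n_2\rangle_*}{W}\ \ge\ -\bar c(1+z).$$
For $z\le1$, use $1+x\le e^x$. For $z>1$, use $1+Y+\bar cz^3\le e^Y(1+\bar cz^3e^{-Y})$. In both cases,
$$W^+/W\le\exp\big(Y+\bar c\min\{z,z^{3/2}\}\big).$$

Put $a=\|\xi\|^2/W\le1$ and $\omega=\kappa^2\psi^2/W$. Since $\delta^2/W\le\eta$, condition (10) gives $r(\eta+\omega)\lesssim c_0$. Write the last exponent as $-a+Y_1+Y_2$, where $Y_1=2\langle Z^\circ,n_1\rangle_*/W$.

The variable $Y_1$ is a centered Gaussian. The term $\delta Bv$ pairs only with $A^2\xi$, so $\operatorname{Var}Y_1\lesssim\eta a+\omega$. The remainder satisfies $|Y_2|\lesssim(\eta+\omega)\|v\|^2$. From $E\,n_2=\eta D(J\tilde u+J_1\xi)$ and the equation for $P$,
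$$E\,Y_2\le-\frac{\eta\|\tilde u\|^2}{2W}+\mathcal O\Big(\eta a+\omega+\frac{\delta^2}{W}+\eta^{3/2}\Big).$$

For small $c_0$, we have $2r|Y_2|\le\|v\|^2/4$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives
$$\log Ee^{2rY_2}\le2rE\,Y_2+\mathcal O\big(r^2(\eta+\omega)^2\big).$$
By Cauchy–Schwarz and (10),
$$\begin{aligned}\frac1r\log E\Big(\frac{W^+}{W}\Big)^r&\le-a+r\operatorname{Var}Y_1+E\,Y_2+\mathcal O\big(r(\eta+\omega)^2\big)\\&\le-a-\frac{\eta\|\tilde u\|^2}{2W}+\mathcal O\Big(c_0a+\frac{\delta^2}{W}+\sqrt{c_0}\,\eta\Big).\end{aligned}$$
Since $\|\xi\|^2+\eta\|\tilde u\|^2\gtrsim\eta(W-w)$, this is at most $\eta(\bar cw/W-c)$ for all small $c_0$. Both claims follow by taking $K_0$ large and $c_0$ small. ∎

### B. Proof of Theorem 3.1

Here we take $Z=(u,\xi)$. The loop has the form
$$Z_{k+1}=F(Z_k,v_k)+\kappa s(Z_k,v_k)Dv_k, \tag{11}$$
where $F$ is affine and $s$ is quadratic. The quadratic part of $s$ equals $\delta^2Q_0(v)$ at $(0,v)$ and $Q_1(v)$ at $(Dv,0)$.

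The residual controller has the same form, with state $(\hat u_t,u_{t-1},x_t)$, with $Dv=(-v,0,0)$, and with $Q_0$ in place of $Q_1$. It therefore suffices to study (11).

The quantity $L_k=\log(1+\|Z_k\|)$ satisfies
$$L_{k+1}\le2L_k+3\log(1+\|v_k\|)+\bar c.$$
So $2^{-k}L_k$ is nonincreasing up to almost surely summable errors, and it converges to a finite $\Gamma\ge0$. We bound $\Pr(\Gamma>0)$ from below, uniformly in $Z_0$.

Write $v_0=\tau\omega_1$ with $\tau=\|v_0\|$, and put $\omega_k=v_{k-1}$ for $k\ge2$. Condition on all the $\omega_k$, which are independent of $\tau$. By induction, $Z_k$ is a polynomial in $\tau$ of degree $3\cdot2^{k-1}$, with leading coefficient $a_kD\omega_k$, where
$$a_1=\kappa\delta^2Q_0(\omega_1),\qquad a_{k+1}=\kappa Q_1(\omega_k)a_k^2 .$$
These coefficients are almost surely nonzero, and they do not depend on $Z_0$. Since $\log|Q_1(v)|$ is integrable, $2^{-k}\log|a_k|$ has a finite limit almost surely.

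For $k\ge1$, the scalar polynomial $s_k(\tau)$ has degree $m_k=3\cdot2^k$ and leading coefficient $a_{k+1}/\kappa$. There is thus a random $\rho>0$, depending only on the $\omega_k$, with $|a_{k+1}|/\kappa\ge\rho^{m_k}$ for all $k\ge1$. By Lemma A.1, the set
$$\{\tau:|s_k(\tau)|\le2^{m_k}\}$$
has measure at most $8/\rho$.

Every $\tau$ with $\Gamma=0$ lies in all but finitely many of these sets. By Fatou's lemma, such $\tau$ form a set of measure at most $8/\rho$. Hence $\Gamma>0$ on a subset of $[1,2+8/\rho]$ of measure at least one. The density of $\tau$ is positive and continuous there. Averaging over the $\omega_k$ gives $\Pr(\Gamma>0)\ge\pi_0>0$, with $\pi_0$ independent of $Z_0$.

The event $\{\Gamma>0\}$ is invariant under time shifts. By the Markov property, its probability given $v_0,\dots,v_{k-1}$ is at least $\pi_0$ for every $k$. Lévy's zero–one law gives $\Gamma>0$ almost surely.

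Finally, $\Gamma>0$ implies $\|F(Z_k,v_k)\|=o(\|Z_{k+1}\|)$. By (11) and the form of $D$, the first block of $Z_{k+1}$ has norm comparable to $\|Z_{k+1}\|$. ∎

### C. Proof of Theorem 3.2

Take $K$ from Lemma 4.1, and then $c_0,K_0$ from Lemma 4.2.

*First bound.* Choose a constant $K'\ge4K_0$ such that $\|Z_0\|\le\ell$ implies $W(Z_0)\le K'\ell^2/e$. On the set $\{W\le K'\ell^2\}$, inequality (6) gives $\kappa^2\psi^2\lesssim\varepsilon\|\xi\|^2$. Thus (10) holds there with $r=c'/\varepsilon\ge1$, for a constant $c'>0$.

Until the state leaves this set, Lemma 4.2 gives $E_v(W^+)^r\le W^r+(2K_0w)^r$. Stopping at the exit and applying Markov's inequality,
$$\Pr\Big(\max_{k\le N}W_k>K'\ell^2\Big)\le e^{-r}+N(2+2\theta)^{-r}.$$
This proves the first bound in (5).

*Second bound.* Let $\tau_0=K_1/\sqrt\varepsilon$, where $K_1$ is a large constant fixed in Steps 2 and 3. We will use
$$\log(1/\eta)=\log(1+\theta)+\log(1/\varepsilon)\lesssim\mathcal E. \tag{12}$$

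*Step 1: from a $\tau_0$-primed state to the exit.* Consider consecutive kicks, and track $z=\kappa\tau\|\Delta\|$. By Lemma 4.1, the first $\tau_0$-kick gives $z\ge\eta\tau_0^2\ge1/(1+\theta)$, and each further one at least doubles $z$. After $\mathcal O(\log(2+\theta))$ kicks, $z\ge K^3$.

From then on, use $\tau'=\max\{\tau/2,1\}$ at each kick. Lemma 4.1 applies and gives
$$z^+\ge z^2/(4\sqrt K)\ge z^{3/2}.$$
Since $\|\Delta\|\ge z\ell/K_1$, another $\mathcal O(\log\log(R/\ell))$ kicks give $\|\Delta\|>2R$, which forces an exit.

The sum of $\tau^2$ over all these kicks is $\mathcal O(\mathcal E+\log\log(R/\ell))$. The sequence therefore has probability at least $e^{-\bar c\mathcal E}(\log(R/\ell))^{-\bar c}$.

*Step 2: from any state to a primed state or to $\{W<K_0w\}$.* Suppose that
$$\kappa^2\psi^2>c_0\|\xi\|^2+4K^2\delta^2.$$
Then the first condition in (9) holds for $\tau_0\ge2K/\sqrt{c_0}$. It implies $c_1\kappa\tau_0|\psi|\ge\|\xi\|$. Moreover, (6) gives $\kappa(\|\lambda\|+\|\xi\|)\gtrsim1$, so the second condition holds for large $K_1$.

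Consequently, every state that is not $\tau_0$-primed satisfies (10) with $r=1$. Let $S$ be the first time at which the state is $\tau_0$-primed or $W<K_0w$. Lemma 4.2 gives
$$\Pr(S>k)\le e^{-c_0\eta k}W(Z_0)/w.$$
From any state with $\|Z_0\|\le R$, we thus have, with probability at least $1/2$,
$$S\le N_0:=\big\lceil\bar c\eta^{-1}\log\big((2+\theta)R/\ell\big)\big\rceil.$$

*Step 3: from $\{W<K_0w\}$ to a primed state.* Implied constants in this step are independent of $K_1$. First require $\|v\|\le1$ for $\lceil\bar c\log(1/\eta)\rceil$ iterations, an event of probability at least $\eta^{\mathcal O(1)}$. As long as $\|Z\|\lesssim\sqrt w$, equations (3) and (6) give
$$\|\Delta\|\lesssim\sqrt\varepsilon(\|\xi\|+\delta).$$
For small $\varepsilon$, the $\Pi$-norm of $\xi$ then contracts geometrically, up to an additive $\mathcal O(\delta)$. The total motion of $\tilde u$ is
$$\mathcal O\big(\sqrt\varepsilon(\sqrt w+\delta\log(1/\eta))\big)\le\sqrt w.$$
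By induction, the bound on $Z$ persists. We arrive at a state with
$$\|\xi\|\lesssim\delta,\qquad \|\tilde u\|\lesssim\sqrt w,\qquad \kappa|\psi|\lesssim\sqrt\varepsilon\,\delta,\qquad \|\lambda\|\ge\ell-\mathcal O(\sqrt w).$$

At this state, view $\psi^+$ as a polynomial in the next probe $v$. Its part of degree six is $\eta^2\delta^2Q_0^2Q_1$. Its linear part is
$$\delta\lambda^\top C(A^2-A)Bv+\mathcal O\big(\delta^2+\sqrt\varepsilon\,\delta\|\lambda\|\big)\|v\|.$$
By Assumption 3, this linear form has norm at least $c\delta(\ell-\mathcal O(\sqrt w))$ for small $\varepsilon$.

Put $\nu=\eta\tau_0^2$, so that $\kappa\tau_0\ell=K_1$ and $\kappa\tau_0\sqrt w=\sqrt\nu$. By Lemma A.2, with probability at least $e^{-\bar c\tau_0^2}$, we have $\|v\|\le\tau_0$ and
$$\kappa\tau_0|\psi^+|\gtrsim\delta\tau_0\Big[\big(K_1-\mathcal O(\sqrt\nu)\big)_++\nu^3\Big].$$
On this event, (3) gives $\|\Delta\|\lesssim\delta\tau_0(1+\nu)$. Hence
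$$\|\xi^+\|+\delta\tau_0\lesssim\delta\tau_0(1+\nu),\qquad \kappa\tau_0\|\lambda^+\|\ge K_1-\mathcal O\big((1+\nu)^2\big),\qquad \kappa^2\tau_0^2|\psi^+|\gtrsim\nu^4.$$
If $\nu$ exceeds a constant $\nu_0$, the terms $\nu^3$ and $\nu^4$ give both conditions in (9). If $\nu\le\nu_0$, both hold for large $K_1$. The new state is therefore $\tau_0$-primed.

*Step 4: conclusion.* By Steps 1–3 and (12), from every state in the ball of radius $R$, an exit occurs within $\mathcal O(N_0)$ iterations with probability at least $e^{-\bar c\mathcal E}(\log(R/\ell))^{-\bar c}$. The Markov property bounds $E[T_R]$ by the ratio of these two quantities. Using (12) once more gives (5). ∎

### D. Proof of Theorem 3.3

Observability gives $\lambda(\bar u)\ne0$. By Assumption 3, $b^\top X\ne0$ and $b^\top B\ne0$.

*The exponent.* The function $\Lambda$ is convex, with $\Lambda(0)=0$. Fix a small $a>0$, and let $v$ lie in a unit ball centered at a large multiple of $X^\top b$. Then $A^2+\kappa Xvb^\top$ preserves the cone $\{|b^\top\xi|\ge a\|\xi\|\}$ and at least doubles $|b^\top\xi|$ on it. Hence $\Lambda(r)>0$ for large $r$, and $\alpha<\infty$.

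If $\chi>0$, Jensen's inequality gives $\Lambda(r)\ge r\chi$, so $\alpha=0$. If $\chi<0$, then $E\log\|\Psi_j\|<0$ for some $j$, so $\Lambda(r)<0$ for small $r>0$. In both cases, convexity gives $\Lambda<0$ on $(0,\alpha)$ and $\Lambda>0$ on $(\alpha,\infty)$.

*Linearization.* Given $Z_k$, let $\zeta_0=\xi_k$ and $\zeta_{i+1}=M_{k+i}\zeta_i+\delta Bv_{k+i}$. For fixed $\kappa$ and $j$, the vector $\xi_{k+j}$ is a polynomial in $Z_k$, $\delta$ and the probes. It vanishes when $\xi_k=0$ and $\delta=0$, and its linear part in $(Z_k,\delta)$ is $\zeta_j$. Therefore, uniformly on $\|Z_k\|\le R$,
$$E_k\|\xi_{k+j}-\zeta_j\|^r=o(1)(\|\xi_k\|+\delta)^r\quad\text{as }\delta\to0, \tag{13}$$
where $E_k$ is the expectation given $v_0,\dots,v_{k-1}$.

*Lower bound on $T_R$.* Let $0<r'<r<\alpha$ and $N=\lceil\delta^{-r'}\rceil$. Choose $j$ with $3^rE\|\Psi_j\|^r\le1/4$. By (13), on $\{k<T_R\}$,
$$E_k\|\xi_{k+j}\|^r\le\tfrac12\|\xi_k\|^r+\mathcal O(\delta^r).$$
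Since $Z_0=0$, iteration gives
$$\sup_kE\big[\|\xi_k\|^r\mathbf 1_{k\le T_R}\big]\lesssim\delta^r. \tag{14}$$
Fix $\gamma\in(0,1)$ with $r(1-\gamma)>r'$. By a union bound, with probability tending to one, $\|\xi_k\|\le\delta^\gamma$ for all $k\le N\wedge T_R$.

It remains to control $U=\tilde u^\top P\tilde u$. Before $T_R$, equations (2)–(4) give
$$E_vU^+\le U-\tfrac\eta2\|\tilde u\|^2+\mathcal O(\|\xi\|^2+\delta^2).$$
If $r\le2$, concavity gives $E_v(U^+)^{r/2}\le U^{r/2}+\mathcal O(\|\xi\|^r+\delta^r)$. By (14),
$$E\,U_{N\wedge T_R}^{r/2}\lesssim N\delta^r=o(R^r),$$
so $\Pr(T_R\le N)\to0$.

If $r>2$, then $\Lambda(2)<0$, so some $\Pi_2\succ0$ solves $\Pi_2-E[M_0^\top\Pi_2M_0]=I$. Fix an integer $m>r/\gamma$, and let
$$V=U+H\xi^\top\Pi_2\xi+\delta^\gamma,$$
where $H\ge1$ is a constant. Consider states with $\|Z\|\le R$ and $\|\xi\|\le\delta^\gamma$. For small $\delta$, they satisfy $H(\|\xi\|+\delta)\le\sqrt V$. Hence
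$$|V^+-V|\lesssim\sqrt V(\|\xi\|+\delta)(1+\|v\|)^6,$$
with a constant independent of $H$. The binomial formula gives
$$E_v(V^+)^m\le V^m+mV^{m-1}\Big[-\tfrac\eta2\|\tilde u\|^2-\big(\tfrac H2-\bar c_m\big)\|\xi\|^2+\mathcal O(\delta^2)\Big],$$
where $\bar c_m$ is independent of $H$.

Take $H\ge2\bar c_m$. The bracket can then be positive only if $\|\tilde u\|^2\lesssim\delta$, in which case $V\le2\delta^\gamma$. Thus $E_v(V^+)^m\le V^m+\mathcal O(\delta^{\gamma m})$. Stopping when either restriction on the state fails, we obtain
$$\Pr(T_R\le N)\le o(1)+\mathcal O(N\delta^{\gamma m}R^{-2m})\to0.$$

*Upper bound on $T_R$.* Let $r'>r>\alpha$. The covariance $\Sigma_i$ of $\zeta_i$ satisfies
$$\Sigma_{i+1}=A^2\Sigma_i(A^2)^\top+G_iG_i^\top+\kappa^2(b^\top\Sigma_ib)XX^\top,\qquad G_i=\delta B+\kappa(b^\top A^{2i}\zeta_0)X.$$
By homogeneity, normalize $\|\zeta_0\|+\delta=1$, allowing $\delta=0$. Then $b^\top G_i\ne0$ for some $i$. For $\delta>0$ this follows from $G_i\to\delta B$, and for $\delta=0$ from observability.

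It follows that $b^\top\Sigma_{i'}b>0$ for all $i'>i$. The pair $(A^2,X)$ is controllable because $(I-A)^{-1}$ commutes with $A^2$. Therefore $\Sigma_{i'}\succ0$ for $i'>i+n$. By compactness, one index $i_0$ gives $\Sigma_{i_0}\succ0$ for all normalized initial data.

Symmetrization and compactness now give $E\|L\zeta_{i_0}+a\|^r\gtrsim\|L\|^r$, uniformly over matrices $L$ and vectors $a$. Conditioning on the later probes and undoing the normalization,
$$E\|\zeta_{i_0+i}\|^r\gtrsim E\|\Psi_i\|^r\,(\|\zeta_0\|+\delta)^r.$$
Since $\Lambda(r)>0$, (13) provides a fixed $j$ such that, for small $\delta$,
$$E_k\|\xi_{k+j}\|^r\ge\|\xi_k\|^r+\delta^r\quad\text{whenever }\|Z_k\|\le R.$$

Let $S$ be the first $i$ with $\|Z_{ij}\|>R$, capped at $N=\lceil\delta^{-r'}\rceil$. Optional stopping gives
$$\delta^rE[S]\le E\|\xi_{Sj}\|^r\lesssim E\max_{k<Nj}(1+\|v_k\|)^{\bar c}\lesssim(\log(1/\delta))^{\bar c}.$$
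If $T_R\ge N$, then $S\ge N/j$. By Markov's inequality, $\Pr(T_R\ge N)\to0$. ∎

### E. Proof of Theorem 3.4

With saturation, $\|\Delta\|\le\kappa\bar s\|v\|$. Hence
$$\big|\|\tilde u^+\|_P-\|\tilde u\|_P\big|\le\bar c\|v\|,\qquad \|\xi^+\|_\Pi-\|\xi\|_\Pi\le\bar c\|v\|-c\|\xi\|. \tag{15}$$

Consider a sequence of states along which $\|\tilde u\|\to\infty$, $\tilde u/\|\tilde u\|_P\to\omega$, and $\xi$ converges. By (3) and (4), $s/\|\tilde u\|_P\to a+\delta v^\top J\omega$ for some number $a$. Let $\varphi$ be the standard normal density. By dominated convergence, the mean increment of $\|\tilde u\|_P$ tends to
$$-\kappa\bar s\,\omega^\top PE\big[v\operatorname{sgn}(a+\delta v^\top J\omega)\big]=-\kappa\bar s\,\varphi\Big(\frac{a}{\delta\|J\omega\|}\Big)\frac{\|\omega\|^2}{\|J\omega\|}<0.$$
By compactness, for each $L$ this mean increment is at most some $-c_L<0$ when $\|\xi\|\le L$ and $\|\tilde u\|$ is large.

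Let $V=\|\tilde u\|_P+\rho\|\xi\|_\Pi$, and choose constants in the following order.

1. Take $L_1$ so that $\|\xi\|_\Pi$ has nonpositive mean increment when $\|\xi\|\ge L_1$.
2. Take $\rho>0$ with $\rho\bar cE\|v\|\le c_{L_1}/2$.
3. Take $L_2\ge L_1$ so that $(1+\rho)\bar c\|v\|-\rho cL_2$ has negative mean.

If $\|\xi\|>L_2$, this last variable bounds $V^+-V$ by (15). If $\|\xi\|\le L_2$ and $\|\tilde u\|$ is large, then $V^+-V$ has uniformly negative mean and is $\mathcal O(1+\|v\|)$ in absolute value. The remaining states form a bounded set.

A Taylor expansion gives $E_ve^{\beta'V^+}\le(1-c)e^{\beta'V}+\bar c$ for some small $\beta'>0$. Iterating proves the claim, since $V$ is a norm of $Z$. ∎

## V. An Illustrative Example

The values in this section are calculated from Theorem 3.3, without simulation. Consider
$$x_{t+1}=ax_t+(1-a)u_t,\qquad y_t=x_t+d,\qquad \Phi=u^2+y^2,$$
with $0<a<1$ and $d\neq0$. Then
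$$Q_1(v)=a(2+a)(1-a)^2v^2,\qquad J=2(2-a),\qquad \sigma=\frac{2|d|}{2-a},$$
and Assumptions 1–3 hold. When $\chi<0$, the exponent $\alpha$ is the positive root of
$$E\,\big|a^2+\kappa a(1-a)\sigma v\big|^\alpha=1,\qquad v\sim\mathcal N(0,1).$$

Take $a=0.05$ and $\kappa=8$, matching $\|A\|$ and $\eta/\delta$ in [1]. The coefficient of $v$ is then about $0.39|d|$. Neglecting $a^2=0.0025$, the Gaussian moments give:

| Size of $d$ (approx.) | 1.95 | 2.57 | 3.22 | above 4.85 |
|---|---|---|---|---|
| $T_R$, up to a factor $\delta^{o(1)}$ | $\delta^{-4}$ | $\delta^{-2}$ | $\delta^{-1}$ | $1$ |

This plant completes 95% of its step response in one sample. Even so, the constant disturbance, which has no effect on the stability of the averaged controller, determines the order of the residence time.

## VI. Conclusions

On generic linear plants with quadratic costs, the Gaussian two-point controller is at best metastable. A small stepsize postpones divergence but cannot prevent it, and a small probe brings it forward. Saturating the cost difference prevents it whenever the averaged controller is stable.

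Some questions remain open. Theorem 3.2 does not identify the constant in the exponent. Theorem 3.3 concerns the exit from a small neighborhood and excludes the critical case $\chi=0$. The analysis also leaves out nonlinear plants and bounded probes.

## Appendix

### A. Sublevel sets of polynomials

**Lemma A.1** (Pólya; see [18]). If $f$ is a real monic polynomial of degree $m\ge1$ in one variable and $a>0$, then $\{\tau\in\mathbb R:|f(\tau)|\le a^m\}$ has Lebesgue measure at most $4a$. □

For a polynomial $f$ on $\mathbb R^p$, let $[f]_\tau=\max_{\|v\|\le\tau}|f(v)|$.

**Lemma A.2.** For polynomials of degree at most six and $\tau\ge1$, the following hold with constants depending only on $p$.

(i) $[f]_\tau$ is comparable to the sum of $[\cdot]_\tau$ over the homogeneous parts of $f$. Also, $[f_1f_2]_\tau$ is comparable to $[f_1]_\tau[f_2]_\tau$.

(ii) Given $f_1,f_2,f_3$ and $v\sim\mathcal N(0,I_p)$, with probability at least $e^{-\bar c\tau^2}$ we have $\|v\|\le\tau$ and $|f_i(v)|\ge c[f_i]_\tau$ for $i=1,2,3$. □

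*Proof.* Part (i) reduces to $\tau=1$ by scaling, and then follows from compactness in finite dimension.

For (ii), we use the Carbery–Wright inequality [19]. If $v$ is uniform on a convex body and $f\ne0$ has degree at most $m$, then
$$\Pr\big(|f(v)|\le a(Ef^2)^{1/2}\big)\le\bar c\,m\,a^{1/m}.$$
On the ball of radius $\tau$, the quantity $(Ef^2)^{1/2}$ is comparable to $[f]_\tau$. For small $c$, the three inequalities therefore hold on at least half of the ball. The Gaussian density there is at least $(2\pi)^{-p/2}e^{-\tau^2/2}$. ∎
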